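# STATIONARY MARKOV MULTIVARIATE GAMMA PROCESSES ON LATTICES VIA A DETERMINANT PRINCIPLE

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask when a multivariate gamma process indexed by $\mathbb Z^d$, $d\ge2$, is a Markov random field. Our results cover all stationary nonnegative Poisson series with an exponential moment whose finite-dimensional laws have bounded densities at large total mass. The Markov property is required for an unbounded set of values of the total mass, and covariances are assumed summable if $d\ge3$. Using a determinant principle, we show that for any finite neighborhood the reciprocal of the spectral density cannot be an irreducible polynomial. This excludes almost every conditional autoregressive covariance, and forces a nearest-neighbor field to consist of independent lines. For the eight-neighbor lattice in the plane we obtain a classification: apart from independent lines, the Markov fields are exactly the quarter-plane autoregressions with an exponential-affine conditional Laplace transform. We list the correlation functions of the eight-neighbor fields, and show that only those consisting of independent lines can be symmetric about both axes.

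*Key words and phrases:* Completely random vector, conditional autoregression, cut, infinite divisibility, Markov random field, spectral factorization.

## 1. Introduction.

Vectors of dependent gamma processes are widely used as priors in Bayesian nonparametrics. Starting from the series of Ferguson and Klass (1972), Ishwaran and Zarepour (2009) defined such a vector by
$$G_s(\cdot)=\sum_{i=1}^\infty N^{-1}(\Gamma_iV_{i,s})\,\varepsilon_{X_i}(\cdot).$$
Here $N$ is the tail of a gamma Lévy measure, the $\Gamma_i$ are Poisson arrival times, the $X_i$ are i.i.d. with law $P_0$ on a space $\mathscr X$, and the vectors $(V_{i,s})_s$ are i.i.d. In their application, $s$ ranged over a pixel and its eight neighbors. They took the nine coordinates to be equal, and proposed looking for richer dependence.

We study this problem for the general series
$$\mathbf G(\cdot)=\sum_{i}J_i\,\varepsilon_{X_i}(\cdot),\tag{1.1}$$
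where $\{J_i\}$ is a Poisson process on $[0,\infty)^{\mathbb Z^d}$ with $\sigma$-finite mean measure $t\nu$, independent of $\{X_i\}$. This includes the construction above, positive Lévy copula models (Kallsen and Tankov (2006)) and compound random measures (Griffin and Leisen (2017)). We call $t>0$ the total mass, and write $W=W^t=\mathbf G(\mathscr X)$. The field $\mathbf G(A)$ has the law of $W^{tP_0(A)}$.

Local dependence in an image is usually modeled by a Markov random field (Besag (1974)). Since $t$ changes with the set $A$ and with the strength of the prior, a Markov property of the dependence structure $\nu$ should hold as $t$ varies. Gaussian Markov fields behave in this way, and the reciprocal of their spectral density can be any positive even trigonometric polynomial.

On the line there are several stationary Markov gamma processes (Wolpert (2021)), and branching processes with immigration stay Markov under convolution (Shiga and Watanabe (1973)). Wolpert and Brown (2021) classified the reversible, integer-valued, infinitely divisible chains with full support. For general graphs, Engelke, Ivanovs and Thøstesen (2024) characterized conditional independence between entire paths of a Lévy process. They showed that conditional independence at all fixed times is strictly stronger, and noted that it is unclear how to characterize it. Papastathopoulos and Strokorb (2016) proved a negative result for max-stable laws. We know of no earlier classification on a lattice of dimension two or more.

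### 1.1. Markov extensions

Let $d\ge2$, and let $\mathcal N=-\mathcal N$ be a finite subset of $\mathbb Z^d$ containing $0$. Put $\partial\Delta=(\Delta+\mathcal N)\setminus\Delta$. The covariance function of $W^1$ is $R(s)=\int j_0j_s\,\nu(dj)\ge0$. We use three conditions.

**(A)** The measure $\nu$ is shift invariant, and $\int j_0e^{\epsilon j_0}\nu(dj)<\infty$ for some $\epsilon>0$. If $d\ge3$, then $\sum_sR(s)<\infty$.

**(B)** For each finite $\Lambda$, the vector $W^t_\Lambda$ has a bounded density for some $t$, and hence for all larger $t$.

**(M)** For $t$ in an unbounded set and every finite $\Delta$, $W^t_\Delta$ is conditionally independent of the field outside $\Delta\cup\partial\Delta$, given $W^t_{\partial\Delta}$.

Gamma marginals satisfy the moment condition in (A), as do generalized gamma marginals other than the stable ones. If $R$ vanishes off a line through the origin, then $\nu$-almost every $j$ is carried by one translate of that line. The restrictions of $W$ to these translates are then independent, and we say that the field consists of *independent lines*.

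Section 2 derives a determinant principle from these conditions. Section 3 uses it to show that the reciprocal of the spectral density is constant or reducible. A polynomial in one variable always splits into linear factors, but in several variables factorization is exceptional (Whittle (1954)). Section 4 classifies the eight-neighbor fields that do not consist of independent lines. Section 5 gives the consequences for image priors.

## 2. A Determinant Principle

Write $\ell^1(D)$ for the summable sequences supported on $D$, and $e_s$ for the unit vector at $s$. Let
$$K(b)=\int\big(e^{\langle b,j\rangle}-1\big)\nu(dj),\qquad m(b)=\nabla K(b)-\bar w,$$
where $\bar w$ is the constant sequence $\int j_0\,\nu(dj)$. By (A) and Jensen's inequality, $K$ is bounded and holomorphic on a ball about $0$ in complex $\ell^1$. Thus $m(b)$ is analytic with values in $\ell^\infty$. It is the change in the mean of $W^1$ caused by the exponential tilt $b$. Throughout, tilts and changes of mean are taken small in $\ell^1$.

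**Theorem 1.** *Assume (A), (B) and (M).*

(i) *On the torus $|\lambda_1|=\dots=|\lambda_d|=1$ we have $\sum_sR(s)\lambda^s=1/Q(\lambda)$, where $Q$ is a real Laurent polynomial with exponents in $\mathcal N$. It is positive on the torus, and $Q(\lambda^{-1})=Q(\lambda)$.*

(ii) *The map $b\mapsto m(b)$ is an analytic diffeomorphism between neighborhoods of $0$ in $\ell^1$. Its inverse $B$ commutes with shifts, and $B_x(m)$ depends only on the values of $m$ on $x+\mathcal N$.*

(iii) *Put $H(m)=B'(m)$, $\Sigma(m)=H(m)^{-1}=K''(B(m))$ and $H_x=\partial H/\partial m_x$. Then $H_x$ is supported on $(x+\mathcal N)^2$. If $z-x\notin\mathcal N$, then $\partial H_x/\partial m_z=0$ and*
$$\operatorname{tr}\big(H_x(m)\Sigma(m)H_z(m)\Sigma(m)\big)=0.\tag{2.1}$$

**Proof.** Fix a finite $\Lambda$. Let $p_t$ be the density of $W_\Lambda^t$, bounded for $t=t_0$. For small $b\in\ell^1(\Lambda)$, the tilted density $e^{\langle b,w\rangle-t_0K(b)}p_{t_0}(w)$ is square integrable. The tilted characteristic function is therefore integrable for $t\ge2t_0$, and $p_t$ is continuous. Apply the local limit theorem for densities to the tilted laws, as in Daniels (1954). For small $m$ this gives
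$$p_t\big(t(\bar w+m)\big)\sim(2\pi t)^{-|\Lambda|/2}\big(\det I_\Lambda''(m)\big)^{1/2}e^{-tI_\Lambda(m)},\qquad t\to\infty,\tag{2.2}$$
where $I_\Lambda(m)=\sup_{b\in\ell^1(\Lambda)}\{\langle b,\bar w+m\rangle-K(b)\}$.

Suppose $x+\mathcal N\subset\Lambda$, and $z\in\Lambda$ lies outside $x+\mathcal N$. With the other coordinates held fixed, (M) says that
$$p_t(w_x,w_z)\,p_t(w_x',w_z')=p_t(w_x,w_z')\,p_t(w_x',w_z).$$
Insert (2.2), and compare first the exponents and then the prefactors. We get
$$\partial_x\partial_zI_\Lambda=0,\qquad \partial_x\partial_z\log\det I_\Lambda''=0.\tag{2.3}$$

By the first identity, $B_x=\partial_xI_\Lambda$ depends only on the coordinates in $x+\mathcal N$. It satisfies $B_x(m(b))=b_x$ for small $b\in\ell^1(\Lambda)$. Taking $b\in\ell^1(x+\mathcal N)$ shows that $B_x$ does not depend on $\Lambda$. By analyticity and density, $B(m(b))=b$ on a ball of $\ell^1$.

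The derivative $B'(0)$ is convolution with the coefficients of a symmetric Laurent polynomial $Q$, and it inverts convolution with $R$. Thus $Q$ times the spectral measure of $R$ is normalized Lebesgue measure. If $R$ is summable, this proves (i). If $d=2$, it shows that $Q\ge0$ and that $1/Q$ is integrable. A zero of $Q$ would have order at least two, contradicting integrability, so (i) holds again.

By Wiener's lemma, $B'(0)$ is invertible on both $\ell^1$ and $\ell^\infty$. The inverse function theorem gives (ii). Since $H_x=B_x''$, the assertions about supports in (iii) follow. Finally, $(I''_\Lambda)^{-1}$ is the restriction of $K''(b)$ to $\Lambda$. The second identity in (2.3) is therefore (2.1) for finitely supported $b$. It extends by analyticity and density. ∎

### 2.1. Remarks

Write $\Sigma=\Sigma(0)$, the matrix with entries $R(p-q)$. We need two other forms of (2.1).

1. Let $x,y,z$ be sites no two of which differ by an element of $\mathcal N$. Differentiating (2.1) in $m_y$ gives two terms, which are equal by transposition. Hence, at $m=0$,
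$$\operatorname{tr}(H_x\Sigma H_y\Sigma H_z\Sigma)=0.\tag{2.4}$$

2. For finitely supported $m$, the matrix $V=H(m)-H(0)$ is finite. As in scattering theory, put $T=T(m)=V(I+\Sigma V)^{-1}$. This is a finite symmetric matrix, and $\Sigma(m)=\Sigma-\Sigma T\Sigma$. By (iii), both $V$ and $\log\det(I+\Sigma V)$ are additive over perturbations $m,m'$ with distant supports. Since $I+\Sigma V+\Sigma V'=(I+\Sigma V)(I+\Sigma V')-\Sigma V\Sigma V'$, we obtain
$$\det\big(I-T(m)\Sigma\,T(m')\Sigma\big)=1.\tag{2.5}$$

## 3. Fields of Finite Range

A Laurent polynomial is *reducible* if it is a product of two complex Laurent polynomials, neither of which is a monomial.

**Theorem 2.** *Under (A), (B) and (M), the polynomial $Q$ is constant or reducible.*

**Corollary 1.** *If (A), (B) and (M) hold and $\mathcal N$ consists of $0$ and its $2d$ nearest neighbors, then the field consists of independent lines parallel to one axis.*

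**Proof.** Here $Q=q_0+\sum_iq_i(\lambda_i+\lambda_i^{-1})$ with $q_0>0$. Suppose $q_1q_2\ne0$. As a quadratic in $\lambda_1$, the polynomial $\lambda_1Q$ has leading and constant coefficients $q_1$. It can thus factor only as $q_1(\lambda_1-u)(\lambda_1-u^{-1})$, with $u$ a monomial. But its middle coefficient has both a constant and a nonconstant term, so it is not $-q_1(u+u^{-1})$. Hence at most one of $q_1,\dots,q_d$ is nonzero. ∎

To prove Theorem 2 we show that, if $Q$ were irreducible, no jump could charge three mutually distant sites. This conflicts with the Markov property.

### 3.1. Two lemmas

The first lemma says that a jump cannot skip a separating set. See Engelke, Ivanovs and Strokorb (2022) for related support properties of Lévy measures.

**Lemma 1.** *Assume (A) and (M). If $\Delta$ is finite, $x\in\Delta$ and $z\notin\Delta\cup\partial\Delta$, then $\nu\{j_x>0,\ j_z>0,\ j_{\partial\Delta}=0\}=0$.*

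**Proof.** Fix a value of $t$ in (M). Write $W=W'+W''$, where $W'$ is the sum of the jumps vanishing on $\partial\Delta$, and let $Y=W_{\partial\Delta}$. Since $W'$ is independent of $(W'',Y)$,
$$\mathrm E\,e^{-W'_x-W'_z}\;\mathrm E(e^{-W''_x-W''_z}|Y)=\mathrm E\,e^{-W'_x}\;\mathrm E\,e^{-W'_z}\;\mathrm E(e^{-W''_x}|Y)\,\mathrm E(e^{-W''_z}|Y).$$
Tilt the law by $\exp(-k\sum_sY_s)$. The conditional expectations are unchanged as functions of $Y$. They tend to $1$ in probability as $k\to\infty$, because the tilted means of $W_x''$ and $W_z''$ tend to $0$. Thus $e^{-W'_x}$ and $e^{-W'_z}$ are uncorrelated. Equivalently, $\int_{\{j_{\partial\Delta}=0\}}(1-e^{-j_x})(1-e^{-j_z})\,\nu(dj)=0$. ∎

Let $Z$ be the zero set of $Q$ in $(\mathbb C\setminus\{0\})^d$.

**Lemma 2.** *Suppose $Q$ is irreducible and its exponents generate $\mathbb Z^d$. Then there are an open convex cone $\mathcal C\subset\mathbb R^d$ and an analytic map $v\mapsto\lambda_v$ from $\mathcal C$ to $Z$ such that*
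$$R(x_k+p)/R(x_k)\to\lambda_v^{-p}\quad\text{whenever }x_k/k\to v\in\mathcal C.\tag{3.1}$$
*The image of every nonempty open subset of $\mathcal C$ is Zariski dense in $Z$.*

**Proof.** First, $\omega Z=Z$ only for $\omega=1$. Indeed, $Q(\omega\lambda)$ is then a constant multiple of $Q(\lambda)$. The constant term of $Q$ is positive, so $\omega^p=1$ for every exponent $p$.

Put $q(\zeta)=Q(e^\zeta)$. Let $\Omega$ be the component containing $0$ of the set of $\xi\in\mathbb R^d$ with $q(\xi+i\theta)\ne0$ for all real $\theta$. It is convex, and the Laurent series of $1/Q$ converges over it. Since $R\ge0$,
$$|q(\xi+i\theta)|\ge q(\xi)>0,\qquad\xi\in\Omega.\tag{3.2}$$
Hence $q=0$ on $\partial\Omega$, which is nonempty. The singular points of $Z$ have dimension at most $d-2$, so $\partial\Omega$ has an open piece $U$ on which $\nabla q\neq0$. Each nonempty open part of $e^U$ is Zariski dense in $Z$. We shrink $U$ twice.

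*The Gaussian curvature of $U$ may be assumed nonzero.* Otherwise, an open part of $U$ on which the Gauss map has constant rank is ruled by segments. The function $q$ vanishes on the corresponding lines. Taking Zariski closures, each $e^\xi$ in this part lies in a coset of a nontrivial subtorus, and the coset is contained in $Z$. There are countably many subtori, so by Baire's theorem one of them serves on an open set. It then stabilizes $Z$, which is impossible.

*We may assume that, for $\xi\in U$, the only zero of $Q$ with modulus $e^\xi$ is $e^\xi$.* The exceptional points $e^\xi$ form a semialgebraic set. If it is somewhere dense, there is an analytic $\theta(\xi)$ on an open set, with $e^{i\theta}\ne1$ and $q(\xi\pm i\theta)=0$. These zeros are smooth by (3.2). At each of them, the map $\operatorname{Re}$ from $\{q=0\}$ to $\mathbb R^d$ is not a submersion, since it misses $\Omega$. Its differential therefore has image exactly the tangent space of $U$. So the complex tangent hyperplanes at $\xi$ and $\xi\pm i\theta$ coincide.

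Thus $\lambda=e^\xi$ and $\lambda_\pm=e^{\xi\pm i\theta}$ lie in one fiber of the map $\gamma(\lambda)=[\lambda_1\partial_1Q:\dots:\lambda_d\partial_dQ]$, with $\lambda_+\lambda_-=\lambda^2$ and $\lambda_+\ne\lambda$. The existence of such a pair is a constructible condition on $\lambda$, so it holds on a Zariski open subset of $Z$. By the curvature condition, $\gamma$ is generically finite. Over a suitable ball, its fibers consist of finitely many holomorphic branches, each admitting such a pair.

In each of these fibers, choose $\lambda$ maximizing the Euclidean norm of $\log|\lambda|$. Strict convexity gives $|\lambda_+|=|\lambda|$ in every coordinate. By Baire's theorem, two distinct branches have the same moduli on an open set. Their ratio is then a constant $\omega\ne1$, and $\omega Z=Z$. This is again impossible.

We now apply the smooth point theorem (Pemantle and Wilson (2002, Theorem 3.5); for Laurent series, see Pemantle and Wilson (2013, Chapter 9)). Its hypotheses are that the boundary zero is smooth, is the only zero on its torus, and has nonzero curvature. If $\xi(x)\in U$ is the point whose outward normal has direction $x$, it gives
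$$R(x)\sim c(x/|x|)\,|x|^{-(d-1)/2}e^{-\langle\xi(x),x\rangle},$$
locally uniformly in the direction, with $c$ continuous and nonzero. The gradient of $\langle\xi(x),x\rangle$ is $\xi(x)$. Hence (3.1) holds with $\lambda_v=e^{\xi(v)}$. ∎

### 3.2. Proof of Theorem 2

Suppose $Q$ is irreducible. Let $C(\lambda,\mu)=\sum_{p,q}\partial_p\partial_qB_0(0)\lambda^p\mu^q$. The array $\partial_p\partial_qB_x(0)$ is symmetric and shift invariant. Therefore $C$ is invariant under permutations of $(\lambda,\mu,(\lambda\mu)^{-1})$. These permute $Q_1=Q(\lambda)$, $Q_2=Q(\mu)$ and $Q_3=Q(\lambda\mu)$. Differentiating $K''=H^{-1}$ gives
$$\sum_{p,q}\lambda^p\mu^q\int j_0j_pj_q\,\nu(dj)=-\frac{C(\lambda,\mu)}{Q_1Q_2Q_3}.\tag{3.3}$$

Let $L$ be the lattice generated by the exponents of $Q$. Its rank is at least two, since a nonconstant symmetric Laurent polynomial in one variable is reducible. The function $R$ vanishes off $L$, so by (3.3) the exponents of $C$ lie in $L\times L$. In deriving (3.4) below we may therefore use only sites of $L$, and assume $L=\mathbb Z^d$.

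In (2.4), take $x=0$, $y=y_k$ and $z=z_k$, where $y_k/k\to v\in\mathcal C$ and $(z_k-y_k)/k\to w\in\mathcal C$. Divide by $R(y_k)R(z_k-y_k)R(z_k)$. Lemma 2 gives
$$C(\lambda_{v+w},\lambda_v)\;C(\lambda_v^{-1},\lambda_w)\;C(\lambda_w^{-1},\lambda_{v+w}^{-1})=0.$$
By analyticity, one factor vanishes for all $v,w\in\mathcal C$. Each of the pairs $(v+w,v)$, $(v,w)$ and $(w,v+w)$ ranges over an open set, and $Z^{-1}=Z$. Hence $C$ vanishes on $Z\times Z$.

The ideal $(Q_1,Q_2)$ is prime, so $C=fQ_1+gQ_2$. By symmetry, $C$ also belongs to the prime ideals $(Q_2,Q_3)$ and $(Q_1,Q_3)$. No $Q_i$ belongs to the ideal of the other two, because $Q_3=Q(1)\ne0$ at the points $(\lambda,\lambda^{-1})$ of $Z\times Z$. It follows that $f\in(Q_2,Q_3)$ and $g\in(Q_1,Q_3)$. Thus, for some Laurent polynomials $f_i$,
$$\frac{C}{Q_1Q_2Q_3}=\frac{f_1}{Q_1}+\frac{f_2}{Q_2}+\frac{f_3}{Q_3}.\tag{3.4}$$
By (3.3), there is an $n$ such that $\int j_0j_pj_q\,\nu(dj)=0$ whenever $|p|$, $|q|$ and $|p-q|$ all exceed $n$.

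Since $1/Q$ is not a Laurent polynomial, $R(q)>0$ for arbitrarily distant $q$. Apply Lemma 1 with $\Delta=\{s:|s|\le n\}$. For such a $q$, it yields a site $p\in\partial\Delta$ with $\int j_0j_pj_q\,\nu(dj)>0$. This is a contradiction. ∎

### 3.3. Remarks

1. If $\mathcal N$ contains the nearest neighbors, Bertini's theorem shows that almost every symmetric $Q$ with exponents in $\mathcal N$ is irreducible. Theorem 2 therefore excludes almost every conditional autoregressive covariance.

2. The excluded covariances can occur without (M). Start a symmetric nearest-neighbor walk from counting measure on $\mathbb Z^d$, and kill it at an exponential time. Let $\ell$ be its field of continuous-time occupation times, and let $\mathcal G$ be its Green function. Let $\nu$ be the image measure of $\ell/(r\mathcal G(0))$, where $r$ has measure $dr/r$ on $(1,\infty)$. The marginals are gamma, and $R$ is proportional to $\mathcal G$, which is a nearest-neighbor autoregressive covariance.

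## 4. Eight-Neighbor Fields

Now let $d=2$ and $\mathcal N=\{-1,0,1\}^2$. Order the sites coordinatewise, and let $S=\{s:s\not\ge0\}$.

**Theorem 3.** *Assume (A) and (B), and suppose the field does not consist of independent lines. Then (M) holds if and only if, after reflecting one or both axes if necessary, there are functions $\chi,\phi_1,\phi_2,\phi_3$, analytic near $0$, such that*
$$\mathrm E\big(e^{uW_{0,0}}\,\big|\,W_S\big)=\exp\big\{t\chi(u)+\phi_1(u)W_{-1,0}+\phi_2(u)W_{0,-1}+\phi_3(u)W_{-1,-1}\big\}\tag{4.1}$$
*for all $t>0$ and all small $u$. In this case the field is Markov for every $t$.*

The geometry in (4.1) is that of the unilateral fields of Pickard (1980). The conditional laws are compound autoregressive in the sense of Darolles, Gourieroux and Jasiak (2006).

Sufficiency is standard. In a large rectangle, list the left column and the bottom row first, and then the other sites column by column. Then (4.1) gives the ordered Markov property for a directed acyclic graph. Away from the first row and column, its moral graph is the eight-neighbor graph. Separation in the moral graph implies conditional independence (Lauritzen, Dawid, Larsen and Leimer (1990)). Letting the rectangle grow gives (M).

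The rest of this section proves necessity.

### 4.1. The covariance

Under (A), (B) and (M), we claim that after reflections
$$Q(\lambda)=\sigma^{-2}A(\lambda)A(\lambda^{-1}),\qquad A(\lambda)=1-a_1\lambda_1-a_2\lambda_2-a_3\lambda_1\lambda_2,\tag{4.2}$$
where $A$ is real and has no zero in the closed unit bidisc.

This is trivial if $Q$ is constant. If $Q$ has a factor in one variable, the reciprocal factor uses up the remaining degree in that variable. Then $Q$ is a function of $\lambda_1$ times a function of $\lambda_2$, and (4.2) follows from the Fejér–Riesz theorem.

Otherwise, Theorem 2 shows that $Q$ has exactly two irreducible factors, each of the form $(c_0+c_2\lambda_2)+(c_1+c_3\lambda_2)\lambda_1$. The moduli of the two brackets are strictly ordered on $|\lambda_2|=1$. Passing to the reciprocal factor reverses this order, while conjugating the coefficients preserves it. So the two factors are reciprocal to each other and can be taken real. Reflect the first axis so that the first bracket is the larger, and then the second axis so that $|c_0|>|c_2|$. The maximum principle gives (4.2).

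We also write $A$ for the operator $(Af)_{k,l}=f_{k,l}-a_1f_{k-1,l}-a_2f_{k,l-1}-a_3f_{k-1,l-1}$. Thus $\Sigma=\sigma^2A^{-1}A^{-\top}$. Put $g(z)=(a_1+a_3z)/(1-a_2z)$ and $\lambda_\theta=(g(e^{i\theta}),e^{-i\theta})$. Expanding $1/Q$ in $\lambda_1$ gives, for $s_1\ge0$,
$$R(s)=\frac1{2\pi}\int_{-\pi}^{\pi}\lambda_\theta^{\,s}\,h(\theta)\,d\theta,\qquad h(\theta)=\frac{\sigma^2}{|1-a_2e^{i\theta}|^2(1-|g(e^{i\theta})|^2)}.\tag{4.3}$$

Call the field *separable* if $a_3=-a_1a_2$, so that $R(k,l)=R(0)a_1^{|k|}a_2^{|l|}$. For the rest of Section 4 we exclude independent lines. Then $a_1,a_2>0$ in the separable case, and $(a_1,a_2)\ne(0,0)$ in all cases.

### 4.2. Distant perturbations

**Lemma 3.** *After reflections that preserve $R$, the following holds for every $n$ and all small $m$ supported in $(-n,n)^2$. We have $\Sigma(m)_{pq}=\Sigma_{pq}$ if $p$ and $q$ both lie in $\{s_1\le-n\}$, or both lie in $\{s_2\le-n\}$. In the nonseparable case this also holds if one lies in each set.*

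**Proof.** *Nonseparable case.* First, $|g|$ is not constant on the unit circle. If it were, we would have $a_1=-a_2a_3$ and $a_3\ne0$. By (4.3), $R(0,1)$ would have the sign of $a_2$, and $R(2,1)$ the sign of $-a_2$. Then $a_1=a_2=0$, which is excluded. So $|g(e^{i\theta})|^2$ is a nonconstant Möbius function of $\cos\theta$. Hence $|g(e^{i\theta})|$ has a unique, nondegenerate maximum $g_*\in(0,1)$, at a point $\theta_0$.

Let $T=T(m)$ and $T'=T(m')$, and write $\hat T(\lambda,\mu)=\sum T_{pq}\lambda^p\mu^q$. Translate $m'$ by $(k,l)$, with $k$ large, and let $\tau(k,l)$ be the trace of the matrix product in (2.5). That identity shows that $\tau(k,l)$ is of the order of the fourth power of the largest covariance between the two supports. By Parseval's identity, $\sum_l|\tau(k,l)|=O(g_*^{4k})$. On the other hand, (4.3) gives
$$\sum_le^{2il\varphi}\tau(k,l)=\frac1{2\pi}\int_{-\pi}^{\pi}\Psi(\varphi+\delta,\varphi-\delta)\big[g(e^{i(\varphi+\delta)})g(e^{i(\varphi-\delta)})\big]^k\,d\delta,$$
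where $\Psi(\theta,\theta')=\hat T(\lambda_\theta^{-1},\lambda_{\theta'}^{-1})\,\hat T'(\lambda_\theta,\lambda_{\theta'})\,h(\theta)h(\theta')$.

The integrand is even in $\delta$. For $\varphi$ near $\theta_0$, the modulus of the bracket has a unique nondegenerate maximum at $\delta=0$. If $\Psi(\varphi+\delta,\varphi-\delta)$ has finite order $2r$ there, Laplace's method makes the integral asymptotic to $ck^{-r-1/2}g(e^{i\varphi})^{2k}$, with $c\ne0$. This contradicts the bound $O(g_*^{4k})$. Hence $\Psi\equiv0$.

As $m$ and $m'$ are arbitrary, either $\hat T(\lambda_\theta,\lambda_{\theta'})\equiv0$ for all $m$, or $\hat T(\lambda_\theta^{-1},\lambda_{\theta'}^{-1})\equiv0$ for all $m$. Reflecting both axes interchanges these cases, so assume the first. The curve $\{A(\lambda^{-1})=0\}$ is irreducible and contains the $\lambda_\theta$. Thus $\hat T$ vanishes on all pairs of its points. If $p_1\le-n$ or $p_2\le-n$, then on the support of $T$ the function $R(s-p)$ is an integral of functions $\lambda^s$ with $\lambda$ on this curve. This follows from (4.3) and its version with the axes exchanged. So $(\Sigma T\Sigma)_{pq}=0$.

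*Separable case.* Let $\Sigma_2$ be the covariance matrix of a column. Define matrices indexed by rows,
$$T^\pm_{ll'}=\sum_{k,k'}a_1^{\pm(k+k')}\,T_{(k,l),(k',l')}.$$
It suffices to prove that $T^+\equiv0$ or $T^-\equiv0$. A reflection of the first axis then gives the assertion for $\{s_1\le-n\}$, and the second axis is treated in the same way.

By (2.5), $\det(I-a_1^{2k}\,T^-(m)\Sigma_2T^+(m')\Sigma_2)=1$ for all large $k$. The matrix product is therefore nilpotent. Suppose neither $T^+$ nor $T^-$ vanishes identically. Let $M^\pm(m)$ be their nonzero Taylor terms of lowest degree. Then
$$\operatorname{tr}\big[(M^-(m)\Sigma_2M^+(m')\Sigma_2)^2\big]=0\tag{4.4}$$
for all finitely supported $m,m'$.

If $m_2$ lies far to the right of $m_1$, then $T(m_1+m_2)=T_1+T_2-T_1\Sigma T_2-T_2\Sigma T_1+\cdots$, where $T_i=T(m_i)$ and the indices alternate. In the resulting series for $T^-$, every $T_1$ occurs as $T_1^-$. In the series for $T^+$, every $T_2$ occurs as $T_2^+$. The mixed terms thus have higher degree, and $M^\pm(m_1+m_2)=M^\pm(m_1)+M^\pm(m_2)$. A horizontal shift multiplies $M^\pm$ by a positive constant. Hence the ranges of $M^\pm$ are convex cones, invariant under vertical shifts. The polynomial identity (4.4) extends to their linear spans.

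Take $M\ne0$ in one span, and a smooth compactly supported $f$. Sum the vertical shifts of $M$ by $u\in\mathbb Z$, with weights $f(u/n)$. Let $r\ge0$ be the least integer for which $c(e)=\sum_i(-i)^rM_{i,i+e}/r!$ is not identically zero. By Taylor's formula, the $(y,y+e)$ entry of the sum is
$$n^{-r}f^{(r)}(y/n)\,c(e)+O(n^{-r-1}).$$
The sum is symmetric, so $c$ is even and its Fourier series $\hat c$ is real. Do the same in the other span, obtaining $r'$ and $c'$. As $n\to\infty$, the trace in (4.4), multiplied by $n^{2r+2r'-1}$, tends to
$$\int\big(f^{(r)}f^{(r')}\big)^2dx\cdot\frac1{2\pi}\int\hat c^{\,2}\,\hat c'^{\,2}\,h^4\,d\theta .$$
This is positive for suitable $f$, a contradiction. ∎

### 4.3. Cuts

Call $D$ a *lower set* if $p\le s\in D$ implies $p\in D$. Call it a *cut* if, in addition, $\Sigma(m)_{DD}$ depends only on $m_D$. The term, and the finite-dimensional form of (4.5) below, are from the theory of exponential families (Barndorff-Nielsen and Koudou (1995)).

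**Lemma 4.** *The half-planes $\{s_1\le k\}$ and $\{s_2\le k\}$ are cuts. In the nonseparable case every lower set is a cut.*

**Proof.** Let $x$ and the support of $m$ lie in $(-n,n)^2$. We have
$$\partial_x\Sigma(m)_{pq}=-\langle\Sigma(m)e_p,\ H_x(m)\Sigma(m)e_q\rangle,$$
which involves only the restrictions of the two vectors to $x+\mathcal N$. It vanishes for the pairs $p,q$ of Lemma 3. We claim that the restrictions of $\Sigma(m)e_p$ with $p_1<x_1$ lie in the span of those with $p_1\le-n$.

Let $u$ be supported on $x+\mathcal N$ and orthogonal to that span. Then $f=\Sigma(m)u\in\ell^1$ vanishes on $\{s_1\le-n\}$, and $H(m)f=u$. Suppose $f$ vanishes on the columns up to $k\le x_1-2$. The equations in column $k$ read $(E+V_k)f_{k+1,\cdot}=0$. Here $E$ is convolution with a nonzero finite sequence, hence injective. The matrix $V_k$ is supported on $[-n,n]^2$ and tends to $0$ with $m$. So $f_{k+1,\cdot}$ lies in a fixed finite-dimensional space on which $E$ is bounded below, and it vanishes if $m$ is small enough. By induction $f$ vanishes on $\{s_1<x_1\}$, proving the claim.

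The same argument applies to rows. Thus $\partial_x\Sigma(m)_{pq}=0$ if $p$ and $q$ are both to the left of $x$, or both below it. In the nonseparable case it holds whenever $p,q\not\ge x$. These identities extend to a ball of $\ell^1$ by analyticity and density. ∎

**Lemma 5.** *If $D$ is a cut, there are an analytic map $\Phi$ into $\ell^1(D)$ and an analytic function $\eta$, both vanishing at $0$, such that*
$$K(b+v)=\eta(b)+K(\Phi(b)+v),\qquad v\in\ell^1(D).\tag{4.5}$$
*Moreover, $Am(v)=0$ off $D$ for $v\in\ell^1(D)$.*

**Proof.** Since $A$ is triangular, $\Sigma_{DD}=\sigma^2A_{DD}^{-1}A_{DD}^{-\top}$ is invertible on $\ell^1(D)$. So the equation $m_D(\Phi(b))=m_D(b)$ defines $\Phi$. As functions of $r$, both $m_D(b+rv)$ and $m_D(\Phi(b)+rv)$ solve $\dot y=\Sigma(y)_{DD}\,v$, with the same initial value. They coincide, which gives (4.5).

For $s\notin D$, the vector $\Sigma A^\top e_s=\sigma^2A^{-1}e_s$ vanishes on $D$. Hence $\Phi(rA^\top e_s)=O(r^2)$. Differentiating (4.5) at $r=0$ gives $(Am(v))_s=0$. ∎

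### 4.4. Conditioning on the past

Let $\Pi=\{s_1<0\}\cup\{s_1=0,\ s_2<0\}$, the lexicographic past of the origin.

**Lemma 6.** *After a further symmetry of the lattice, (4.2) holds with $a_2\ne0$, and there is an analytic curve $b(u)=ue_0-\phi(u)$, with $\phi(u)\in\ell^1(\Pi)$ and $\phi(0)=0$, such that*
$$K(b(u)+v)=K(b(u))+K(v),\qquad v\in\ell^1(\Pi).\tag{4.6}$$

**Proof.** In the nonseparable case, exchange the axes if $a_2=0$. Since $\Pi$ is a cut, we can take $\phi(u)=\Phi(ue_0)$.

In the separable case, apply Lemma 5 to $D=\{s_1<0\}$. Let $c=(c_j)$ be a tilt on column $0$, let $v\in\ell^1(D)$, and let $w=m_D(c+v)$. Put
$$F(c,w)=\eta(c)+\langle\Phi(c),\bar w+w\rangle,$$
and let subscripts on $F$ denote derivatives in $c$. By (4.5), the tilted mean at $(0,j)$ is $F_j(c,w)$.

Lemma 5 for $\{s_1\le0\}$ shows that $m_{1,j}=a_1m_{0,j}$. Therefore, for fixed $w$, $c_j=B_{(0,j)}(m)$ depends only on $m_{0,j-1}$, $m_{0,j}$ and $m_{0,j+1}$. So the positive definite matrix $(F_{ij})$ has a tridiagonal inverse. As for the covariance of a Gaussian Markov chain,
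$$F_{ik}F_{jj}=F_{ij}F_{jk},\qquad i\le j\le k.$$
These entries are affine in $w$. By unique factorization, one of $F_{j,j+1}/F_{jj}$ and $F_{j-1,j}/F_{jj}$ is free of $w$. By analyticity and stationarity, the same alternative holds for all $c$ and $j$.

Reflecting the second axis if necessary, assume that $r_j(c)=F_{j,j+1}/F_{jj}$ is free of $w$. Then $F_{i,j+1}=r_jF_{ij}$ for $i\le j$. Equating third derivatives gives
$$F_{jj}\,\partial_ir_j=F_{ij}\,\partial_jr_j,\qquad i\le j.\tag{4.7}$$

*Case 1: $\partial_jr_j\equiv0$.* Then $r_j$ depends only on $(c_i)_{i>j}$. For $c$ supported on $i\le0$, write $r_{-1}(c)=r(c_0)$. Let $c(u)$ have entries $u$ at $0$ and $-\int_0^ur$ at $-1$, and no others. If $c'$ is supported on $i<0$, then for $i<0$,
$$\frac d{du}F_i(c(u)+c',w)=F_{i,0}-r(u)F_{i,-1}=0.$$
Hence $F(c(u)+c',w)=F(c(u),w)+F(c',w)$ for all $w$. The same additivity then holds for $\eta$ and for $\Phi$. By (4.5), $b(u)=c(u)-\Phi(c(u))$ satisfies (4.6).

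*Case 2: $\partial_jr_j\not\equiv0$.* By (4.7), both ratios are free of $w$, so no reflection was needed. They are nonzero because $a_2>0$. Hence $F_{jj}(c,w)/F_{jj}(c,0)$ does not depend on $j$. It tends to $1$ as $j\to\infty$: since $m\in\ell^1$, the tridiagonal inverse, and so also $(F_{ij})$, differs from its value at the origin by a compact operator. Thus all $F_{ij}$ are free of $w$, and $\Phi$ is linear in $c$. By (4.5), $W_{0,\cdot}-a_1W_{-1,\cdot}$ is independent of $W_D$. So the columns of $AW$ are independent.

Now repeat the argument with the axes exchanged. If Case 1 occurs, we are done. Otherwise the rows of $AW$ are also independent. Its entries are then pairwise independent, and hence independent by infinite divisibility. In that event $b(u)=uA^\top e_0$ satisfies (4.6). ∎

### 4.5. Completion of the proof of Theorem 3

Differentiating (4.6) in $v$ and in $u$ gives
$$m_\Pi(b(u)+v)=m_\Pi(v),\qquad m_0(b(u)+v)=m_0(b(u))+\langle\phi'(u),m_\Pi(v)\rangle.\tag{4.8}$$
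The first identity shows that $\Sigma b'(0)$ vanishes on $\Pi$, so $b'(0)=A^\top e_0$. The second, at $u=0$, then gives $(Am(v))_0=0$. By stationarity, $(Am(b))_s=0$ whenever $b$ is supported lexicographically before $s$.

It follows that $m(b(u))$ is a multiple of $A^{-1}e_0$, which is supported on $\{s\ge0\}$. Since $B$ is local, $\phi(u)$ is supported on $(0,-1)$ and the sites $(-1,l)$ with $l\ge-1$.

Let $p=(-1,l)$ with $l\ge1$, and choose $v\in\ell^1(\Pi)$ with $m_\Pi(v)=\epsilon e_p$. On the rows $s_2\le0$ we still have $m(b(u)+v)=rA^{-1}e_0$, where $r=m_0(b(u)+v)$. The $(0,-1)$ coordinate of $b(u)+v$ is therefore $\psi(r)=B_{(0,-1)}(rA^{-1}e_0)$. At $u=0$ we have $r=0$, so this coordinate of $v$ vanishes. Consequently $\psi(r)$ does not depend on $\epsilon$. But $\psi'(0)=-a_2/\sigma^2\ne0$, so $r$ does not depend on $\epsilon$ either. By (4.8), $\phi_p\equiv0$. Thus $\phi(u)$ is supported on the three sites in (4.1), where its entries satisfy $\phi_i'(0)=a_i$.

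It remains to extend (4.6) to small finitely supported $v\in\ell^1(S)$. Let $s$ be the last site in the support of $v$, and suppose $s\notin\Pi$. Then $s_1\ge1$ and $s_2<0$. Subtract from $v$ the translate to $s$ of $b(v_s)$. By (4.6) at $s$, this leaves $K(b(u)+v)-K(v)$ unchanged, and the support stays in $S$. Since $|\phi_2'(0)|=|a_2|<1$, repeating the operation down a column converges in $\ell^1$ and empties the column. After finitely many columns, $v$ lies in $\ell^1(\Pi)$.

Hence $\mathrm E\,e^{\langle b(u)+v,W\rangle}=e^{tK(b(u))}\,\mathrm E\,e^{\langle v,W\rangle}$ for all such $v$. Uniqueness of Laplace transforms gives (4.1), with $\chi(u)=K(b(u))$. The form of (4.1) is unchanged by exchanging the axes, so only reflections are needed. ∎

## 5. Image Priors

We return to the neighborhood used by Ishwaran and Zarepour (2009), with $d=2$ and $\mathcal N=\{-1,0,1\}^2$. Theorem 3 determines which correlation structures are available to a stationary Markov prior of the form (1.1).

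**Corollary 2.** *Up to reflections, the correlation functions of eight-neighbor fields satisfying (A), (B) and (M) are exactly those with spectral density proportional to*
$$\big|1-a_1e^{i\theta_1}-a_2e^{i\theta_2}-a_3e^{i(\theta_1+\theta_2)}\big|^{-2},$$
*where*
$$0\le a_1,a_2<1,\qquad a_3\ge-a_1a_2,\qquad a_1+a_2+a_3<1.\tag{5.1}$$

**Proof.** Write $1/A=\sum_{s\ge0}\pi_s\lambda^s=\sum_k\lambda_1^kg(\lambda_2)^k/(1-a_2\lambda_2)$. Then $\pi_{1,0}=a_1$, $\pi_{0,1}=a_2$ and $\pi_{1,l}=a_1a_2^l+l(a_3+a_1a_2)a_2^{l-1}$. It follows that (5.1) holds if and only if $A$ has no zero in the closed bidisc and $\pi\ge0$.

Given (5.1), take $W=A^{-1}\xi$, where the $\xi_s$ are independent gamma variables with shape $t$. This field satisfies (A) and (4.1). It satisfies (B) because $W_\Lambda$ is a unit triangular transform of $\xi_\Lambda$ plus an independent vector.

Conversely, for independent lines (5.1) follows from (4.2) and $R\ge0$. Otherwise (4.1) holds, and the centered entries of $AW$ are martingale differences in lexicographic order. For $s\ge0$, the nonnegative variable $\mathrm E(W_s|W_\Pi,W_0)$ therefore equals $\pi_sW_0$ plus a function of $W_\Pi$. If $\pi_s<0$, the conditional law of $W_0$ has bounded support.

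For each large $t$, the function $\exp\{t\chi+\sum\phi_iw_i\}$ is then entire and of exponential type, for $w$ in a set of positive Lebesgue measure. So $\chi'$ and the $\phi_i'$ are meromorphic, and the residues of $t\chi'+\sum\phi_i'w_i$ are integers for all these $(t,w)$. The residues must vanish. The conditional transform thus has no zeros, and by Hadamard's theorem the conditional law is degenerate. This contradicts (B). ∎

**Corollary 3.** *An eight-neighbor field satisfying (A), (B) and (M), whose law is invariant under reflection in each axis, consists of independent lines.*

**Proof.** Suppose not. The coefficients of $\lambda_1\lambda_2$ and $\lambda_1/\lambda_2$ in $Q$ agree, so the field is separable, with $0<a_1,a_2<1$. By (4.1), $\int(Aj)_sj_pj_q\,\nu(dj)=0$ for $p,q\not\ge s$. Summing down a column with weights $a_2^l$ gives
$$\int(j_s-a_1j_{s-(1,0)})j_pj_q\,\nu(dj)=0$$
whenever $p$ and $q$ are strictly to the left of $s$. The corresponding identity for rows holds with $a_2$. By symmetry, both also hold in the opposite directions.

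Take $p=(-1,0)$ and $q=(0,-1)$. These identities give $\int j_sj_pj_q\,\nu(dj)=a_1a_2\int j_0^3\,\nu(dj)$ for each $s\in\{-1,0\}^2$. Hence
$$0=\int(Aj)_0j_pj_q\,\nu(dj)=(1-a_1)(1-a_2)a_1a_2\int j_0^3\,\nu(dj)>0,$$
a contradiction. ∎

Under our conditions, then, a gamma prior with two-dimensional dependence cannot use four neighbors, and with eight neighbors it must have a preferred direction.

Our results do not cover nonstationary fields, or fields that are Markov at only one value of $t$. For larger neighborhoods we have proved reducibility, but not a classification. Corollary 2 leaves the marginal law unrestricted, so for exactly gamma marginals we have shown only that (5.1) is necessary.

## References

Barndorff-Nielsen, O. E. and Koudou, A. E. (1995). Cuts in natural exponential families. *Theory Probab. Appl.* **40**, 220–229.

Besag, J. (1974). Spatial interaction and the statistical analysis of lattice systems. *J. Roy. Statist. Soc. Ser. B* **36**, 192–236.

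Daniels, H. E. (1954). Saddlepoint approximations in statistics. *Ann. Math. Statist.* **25**, 631–650.

Darolles, S., Gourieroux, C. and Jasiak, J. (2006). Structural Laplace transform and compound autoregressive models. *J. Time Ser. Anal.* **27**, 477–503.

Engelke, S., Ivanovs, J. and Strokorb, K. (2022). Graphical models for infinite measures with applications to extremes. arXiv:2211.15769.

Engelke, S., Ivanovs, J. and Thøstesen, J. D. (2024). Lévy graphical models. arXiv:2410.19952.

Ferguson, T. S. and Klass, M. J. (1972). A representation of independent increment processes without Gaussian components. *Ann. Math. Statist.* **43**, 1634–1643.

Griffin, J. E. and Leisen, F. (2017). Compound random measures and their use in Bayesian non-parametrics. *J. Roy. Statist. Soc. Ser. B* **79**, 525–545.

Ishwaran, H. and Zarepour, M. (2009). Series representations for multivariate generalized gamma processes via a scale invariance principle. *Statist. Sinica* **19**, 1665–1682.

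Kallsen, J. and Tankov, P. (2006). Characterization of dependence of multidimensional Lévy processes using Lévy copulas. *J. Multivariate Anal.* **97**, 1551–1572.

Lauritzen, S. L., Dawid, A. P., Larsen, B. N. and Leimer, H.-G. (1990). Independence properties of directed Markov fields. *Networks* **20**, 491–505.

Papastathopoulos, I. and Strokorb, K. (2016). Conditional independence among max-stable laws. *Statist. Probab. Lett.* **108**, 9–15.

Pemantle, R. and Wilson, M. C. (2002). Asymptotics of multivariate sequences I: smooth points of the singular variety. *J. Combin. Theory Ser. A* **97**, 129–161.

Pemantle, R. and Wilson, M. C. (2013). *Analytic Combinatorics in Several Variables.* Cambridge University Press, Cambridge.

Pickard, D. K. (1980). Unilateral Markov fields. *Adv. Appl. Probab.* **12**, 655–671.

Shiga, T. and Watanabe, S. (1973). Bessel diffusions as a one-parameter family of diffusion processes. *Z. Wahrsch. Verw. Gebiete* **27**, 37–46.

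Whittle, P. (1954). On stationary processes in the plane. *Biometrika* **41**, 434–449.

Wolpert, R. L. (2021). Lecture notes on stationary gamma processes. arXiv:2106.00087.

Wolpert, R. L. and Brown, L. D. (2021). Markov infinitely-divisible stationary time-reversible integer-valued processes. arXiv:2105.14591.
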